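# Identifying Present Bias Far from the Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the time variation in conditional choice probabilities, which identifies present bias in finite horizon dynamic discrete choice models, survives when the terminal period is far away. Under exponential discounting it never does. For a sophisticated quasi-hyperbolic agent, we characterize the transition probabilities under which it can. If no action affects the time of return to the state where it is taken, choice probabilities converge for every utility function. Otherwise, for every degree of present bias and all but finitely many discount factors, they cycle forever on an open set of utility functions. The rank condition used for identification always puts the model in the second case. With at least three states, small shocks and some known utility differences, the cycles generically point-identify both discount parameters.

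## 1 Introduction

Dynamic discrete choice (DDC) models are often estimated on a few years of a long decision problem, such as the location choices of young workers. The terminal period then lies far beyond the end of the sample.

This matters for measuring time preferences. Tsubota (2026) identifies the present bias factor $\beta$ and the discount factor $\delta$ of a sophisticated agent from changes in conditional choice probabilities (CCPs) over time. The argument inverts a matrix $\mathbf A$ of time differences, and the sample may end before the terminal period. Utilities and transitions are constant in that model, so the deadline is the only source of time variation. Under exponential discounting its influence fades geometrically, and $\mathbf A$ tends to zero as the deadline recedes.

This paper asks whether the same happens under present bias. We say that the transitions have *feedback* if some action changes the distribution of the time until the agent is next in the same state. Without feedback, the CCPs converge for every utility function, and data far from the deadline cannot detect present bias. With feedback, an arbitrarily small present bias produces permanent cycles on an open set of utility functions, for all but at most $J-2$ values of $\delta$, where $J$ is the number of states. Tsubota's rank condition on transitions, applied within states, implies feedback and removes the exceptions. We then show that, with small shocks, a cycle generically identifies $(\beta,\delta)$ however distant the deadline is.

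The strategy is as follows. First, we show that the absence of feedback makes backward induction triangular. Second, we use feedback to build two decision rules, each of which is chosen when the other is expected forever. Third, we show that backward induction with small shocks almost never settles on a mixture of the two.

This paper contributes to the literature on identifying discount functions. Rust (1994) and Magnac and Thesmar (2002) show that stationary CCPs alone do not identify discounting. Abbring, Daljord and Iskhakov (2025) use exclusion restrictions to bound the size of the identified set in the model of Fang and Wang (2015), and they prove that a stationary equilibrium exists. We add a necessary and sufficient condition for that equilibrium to be unique for every utility function. Wang, Weiergraeber and Xiao (2022) use a terminating action and the final periods. Liu and Lin (2026) characterize what a finite window reveals about an exponential discount factor, and note that constant CCPs reveal nothing. The results that use time variation take its presence as given.

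It is known that time inconsistency can produce cycles. O'Donoghue and Rabin (2001) find periodic strategies in a task completion problem, and Jaśkiewicz and Nowak (2021) show that stationary equilibria may need randomization. Maliar and Maliar (2016) discuss failures of numerical convergence, and Zinkevich, Greenwald and Littman (2005) find cycles of value iteration in Markov games. Cao and Wang (2026) study existence and policy iteration under entropy regularization. We know of no earlier characterization of the transitions that permit cycles, and of no identification result based on them.

Section 2 sets out the model. Section 3 characterizes persistent time variation, and Section 4 treats identification. Section 5 gives a numerical example and Section 6 concludes. Proofs are in the appendices.

## 2 Model

There are $J\ge2$ states, $K\ge2$ actions, and periods $t=1,\dots,\bar T$. Let $F_i$ be the transition matrix of action $i$, with rows $F_i(x)$ and entries $f(x'\mid x,i)$. We write $\|\cdot\|$ for the maximum norm, $e_x$ for a unit vector and $\mathbf 1$ for the vector of ones.

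**Assumption 1.** (a) Action $i$ in state $x$ yields $u_i(x)+s\varepsilon_i$. The shocks are i.i.d. mean-zero type 1 extreme value, and the scale $s>0$ is known. (b) Utilities and transitions are time-invariant. Transitions do not depend on the shocks and are known to the agent and the researcher. (c) The agent is sophisticated and weights utility $k\ge1$ periods ahead by $\beta\delta^k$, where $\beta,\delta\in(0,1)$. The value after $\bar T$ is zero.

The pair $(u,s)$ gives the same CCPs as $(u/s,1)$, so this is Tsubota's model. We do not impose $u_K=0$.

Given a continuation value $v\in\mathbb R^J$, define
$$W_i(x;v)=u_i(x)+\beta\delta F_i(x)v,\qquad P_i(x;v)=\frac{e^{W_i(x;v)/s}}{\sum_j e^{W_j(x;v)/s}}.$$
A *rule* $\sigma$ assigns an action to each state. It is *best at $v$* if $\sigma(x)$ maximizes $W_i(x;v)$ for every $x$. For a rule or randomized rule $\pi$, let $u_\pi$ and $F_\pi$ be the induced utility vector and transition matrix, and put $L_\pi v=u_\pi+\delta F_\pi v$.

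We count time backward by $n=\bar T-t$. Let $p_n$ be the CCPs in period $t$, and let $v_n$ be the perceived long-run value in period $t+1$. Tsubota's recursion is
$$v_0=0,\qquad p_n=P(v_n),\qquad v_{n+1}=\Phi(v_n),\qquad \Phi(v)=L_{P(v)}v+sH(P(v)),\tag{1}$$
where $H$ is entropy, state by state. In particular $\|v_n\|\le(\|u\|+s\log K)/(1-\delta)$. The fixed points of $\Phi$ are the stationary equilibria of the infinite horizon model.

Row $x$ of the Jacobian of $\Phi$ is
$$\delta\sum_i\theta_iF_i(x),\qquad \theta_i=P_i\Big[1+\frac{(1-\beta)\beta\delta}{s}\Big(F_i(x)-\sum_jP_jF_j(x)\Big)v\Big],\tag{2}$$
where $P_i=P_i(x;v)$. The weights $\theta_i$ sum to one. When $\beta=1$ they are probabilities, and $\Phi$ is a contraction. When $\beta<1$ they can be negative. This is the failure of the envelope theorem familiar from Harris and Laibson (2001).

**Definition.** The transitions have *feedback* if there are two rules, differing only at one state $x$, under which the first return time from $x$ to $x$ has different distributions. The return time may be infinite.

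**Example 1.** A worker can stay in her location or move away. Staying makes the return time equal to one, and moving does not. There is feedback.

**Example 2.** In state 1 a firm chooses among several leases. Each lease passes through its own states, with no further control over transitions, and then returns the firm to state 1. There is no feedback if all leases have the same length, however their payment schedules differ.

## 3 Persistence of Time Variation

Let $\chi_\sigma(z)=\det(I-zF_\sigma)$ and
$$\mathcal E=\{z\in(0,1):\chi_\sigma(z)\text{ is the same for all rules }\sigma\}.$$
We say that the *rank condition* holds if some $J-1$ of the contrasts $F_k(x)-F_\ell(x)$ are linearly independent. This is Tsubota's Assumption 4(b) for pairs of actions taken in the same state.

**Theorem 1.** *Suppose that Assumption 1 holds with $s=1$. Fix the transitions and any $\beta,\delta\in(0,1)$.*

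*(a) Without feedback, $p_n$ converges geometrically for every $u$.*

*(b) With feedback, $\mathcal E$ has at most $J-2$ elements. If $\delta\notin\mathcal E$, then for every $\epsilon>0$ there are a state $x$, an action $i$ and a nonempty open set of utility functions on which $p_n$ approaches a periodic sequence and*
$$\liminf_n p_{n,i}(x)<\epsilon,\qquad \limsup_n p_{n,i}(x)>1-\epsilon .$$

*(c) Under the rank condition there is feedback, and $\mathcal E$ is empty.*

*(d) The stationary equilibrium is unique for every $u$ if and only if $\delta\in\mathcal E$.*

The criterion does not involve $\beta$, and it can be checked without listing the $K^J$ rules. Let $\Gamma$ be the directed graph with an edge $x\to x'$ whenever $[(F_i-F_K)F_K^k]_{xx'}\ne0$ for some $i$ and some $0\le k<J$. Lemma 3 in Appendix B shows that there is feedback exactly when $\Gamma$ has a cycle, counting loops as cycles.

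We do not determine whether cycles occur when there is feedback and $\delta$ is one of the finitely many points of $\mathcal E$. By part (c), this case does not arise under the rank condition.

**Remark 1.** A small bias needs large stakes to produce cycles. Let
$$D=\limsup_n\max_{x,i,j}\Big|\log\frac{p_{n,i}(x)}{p_{n,j}(x)}-\log\frac{p_{0,i}(x)}{p_{0,j}(x)}\Big|.$$
The term inside the bars equals $\beta\delta(F_i(x)-F_j(x))v_n/s$. If $(1-\beta)D<1$, then $v_n$ eventually stays in a convex set on which the weights in (2) are nonnegative, and so it converges. Failure to converge therefore implies $\beta\le1-1/D$. This bound uses only the CCPs.

**Remark 2.** A fully naive agent computes continuation values with $\beta=1$, so her CCPs always converge. A partially naive agent uses (1) with her perceived factor $\tilde\beta<1$, and her actual CCPs converge exactly when her perceived CCPs do. Any awareness of the bias is thus enough to permit cycles.

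## 4 Identification

A *remote window* of length $T$ is a limit point of $(p_n,\dots,p_{n+T-1})$ as $n\to\infty$. It describes the population CCPs in a panel of $T$ periods taken far from the deadline.

**Assumption 2.** The researcher knows $J-1$ differences $u_k(x)-u_\ell(x)$ whose contrasts $F_k(x)-F_\ell(x)$ are linearly independent.

Tsubota takes these differences to be zero. We allow any known values.

**Assumption 3.** (a) $J\ge3$, and $f(x\mid x',i)\ne f(x\mid x'',j)$ for all distinct $x,x',x''$ and all $i,j$. (b) For distinct rules $\sigma,\sigma'$, the rows of $F_\sigma-F_{\sigma'}$ are not all equal.

For $J\ge3$, Assumption 3 and the rank condition hold for almost all transition probabilities.

Write $[v]$ for $v$ modulo multiples of $\mathbf 1$, and let $z_n=\beta\delta v_n$. The inversion of Hotz and Miller (1993) gives
$$s\log\frac{p_{n,k}(x)}{p_{n,\ell}(x)}=u_k(x)-u_\ell(x)+(F_k(x)-F_\ell(x))z_n .\tag{3}$$
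Under Assumption 2, $[z_n]$ is therefore a known continuous function of $p_n$. Following Tsubota, we rewrite (1) as
$$\frac1{\beta\delta}[z_{n+1}]-\frac{1-\beta}{\beta}[F_{p_n}z_n]=[u_K]+[F_Kz_n-s\log p_{n,K}].\tag{4}$$
The CCPs are bounded away from zero, so (3) and (4) also hold in every remote window.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) Suppose that $p_n$ converges. Then for every $\delta'\in(0,1)$ there is an exponential discounter with factor $\delta'$ who has the same remote windows and the same within-state utility differences.*

*(b) Suppose that Assumptions 2 and 3 hold, and fix $\beta,\delta$. For almost every $u$ there are $m\ge1$ and $s_0>0$ such that, for all $s<s_0$, $p_n$ approaches a sequence of least period $m$. If $m\ge2$, every remote window of length $T\ge m+1$ identifies $\beta$ and $\delta$, and identifies $u$ up to an additive constant. The set of $u$ with $m\ge2$ has positive measure.*

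In the setting of part (b), remote data therefore either cannot detect present bias or determine it exactly. In the second case, $(\beta,\delta)$ is obtained in closed form by differencing (4) and solving for its two coefficients. This is a statement about population CCPs. With small shocks some CCPs are close to zero, and estimating their logarithms requires large samples.

## 5 Numerical Example

The next example has two states and satisfies Tsubota's original assumptions at every large distance from the deadline. We take $(\delta,\beta)=(0.75,0.7)$, one of the simulation designs in that paper.

Action 1 ("move") draws the next state uniformly. Action 2 ("stay") keeps the current state. Let
$$u_1(1)=-44.5,\qquad u_2(1)=-23.5,\qquad u_1(2)=u_2(2)=0 .$$
The two actions in state 2 satisfy Tsubota's Assumption 4.

Put $\ell_n=v_n(2)-v_n(1)$, and first let $s\to0$. For $n\ge1$ the agent stays in state 2. In state 1 she stays if $\ell_n<80$ and moves if $\ell_n>80$. Hence
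$$\ell_{n+1}=\begin{cases}23.5+0.75\,\ell_n,&\ell_n<80,\\ 44.5+0.375\,\ell_n,&\ell_n>80.\end{cases}$$
We have $\ell_n=94(1-0.75^n)$ for $n\le7$. To two decimals, $\ell_6,\dots,\ell_{10}$ are $77.27$, $81.45$, $75.04$, $79.78$ and $83.34$. The recursion maps each interval below into the next, and the last into the first.

| Interval for $\ell_n$ | Action in state 1 |
|---|---|
| $[83.00,\ 83.50]$ | move |
| $[75.62,\ 75.82]$ | stay |
| $[80.21,\ 80.37]$ | move |
| $[74.57,\ 74.64]$ | stay |
| $[79.42,\ 79.49]$ | stay |

The path thus stays away from the threshold and approaches a cycle of period five. By Step 3 of the proof of Lemma 2, the same holds for all small $s>0$.

Let $a_n=F_{p_n}(1,1)-F_{p_n}(2,1)$. The columns of Tsubota's $3\times(T-2)$ matrix $\mathbf A$ are $\beta\delta$ times consecutive differences of the points $(\ell_n,a_n\ell_n,\ell_{n+1})$. As $s\to0$, the cycle tends to three distinct points on the line $(\ell,\ \ell,\ 23.5+0.75\ell)$ and two distinct points on the line $(\ell,\ \ell/2,\ 44.5+0.375\ell)$. These lines are skew, so the five points are not coplanar.

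It follows that, for small $s$ and any $T\ge6$, the smallest singular value of $\mathbf A$ stays bounded away from zero as $\bar T\to\infty$. For an exponential discounter with the same utilities and transitions, $\mathbf A\to0$.

## 6 Conclusion

For a sophisticated present-biased agent, the influence of a deadline need not fade. Apart from finitely many discount factors, it can persist exactly when some choice affects the time of return to the state where it is made. When the CCPs converge, present bias is undetectable in remote data. When they cycle and shocks are small, the cycle generically identifies both discount parameters under Assumptions 2 and 3.

## Appendix A. The Model with Small Shocks

Fix the transitions, $\beta$ and $\delta$. Without shocks, backward induction is a piecewise affine contraction. Nogueira, Pires and Rosales (2014) prove generic periodicity of such maps in one dimension, and Gaivão and Pires (2024) do so in several dimensions for injective pieces. Our pieces may be singular, and our thresholds cannot be moved independently, so we prove the version we need. The plan follows Gaivão and Pires, and the idea of counting paths through their ties goes back to Buzzi (1997).

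Let $\rho=(1-\beta)/\beta$. For $\phi\in\mathbb R^J$, define the utility function $\hat\phi_i(x)=\phi(x)-\delta F_i(x)\phi$. This is the reward shaping of Ng, Harada and Russell (1999).

Say that $v$ has a *tie* if $W_i(x;v)=W_j(x;v)$ for some $x$ and $i\ne j$. Let $\Omega(u)$ be the set of first terms of bounded sequences $v^0,v^1,\dots$ in which each $v^k$ equals $L_\sigma v^{k+1}$ for some rule $\sigma$ best at $v^{k+1}$. Every such sequence lies in the ball $B=\{v:\|v\|\le\|u\|/(1-\delta)\}$, which each $L_\sigma$ maps into itself.

**Lemma 1.** *For almost every $u$, no point of $\Omega(u)$ has a tie.*

*Proof.* The set of exceptional $u$ is closed, by a diagonal argument. By Fubini's theorem, it suffices to fix $u$ with distinct entries and show that $u+\hat\phi$ is not exceptional for almost every $\phi$.

Substitute $v=w+\phi$ and $a=\rho\phi$. In the variable $w$, the maps $L_\sigma$ for $u+\hat\phi$ are those for $u$. The differences $W_i-W_j$ for $u+\hat\phi$ at $v$ are those for $u$ at $w-a$. So the maps stay fixed, and a rule is used at $w$ when it is best at $w-a$. Let $\Omega_a=\Omega(u+\hat\phi)-\phi$, which is contained in $B$.

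Let $\mathcal G$ be the finite set of nonconstant functions $g(w)=W_i(x;w)-W_j(x;w)$, written $g(w)=b_g+d_gw$. The constant differences with $i\ne j$ are nonzero. We must show that, for almost every $a$, we have $g(w-a)\ne0$ for all $g\in\mathcal G$ and $w\in\Omega_a$.

Let $\mathbb K$ be the countable field generated by $\beta$, $\delta$ and the entries of $u$ and the $F_i$. Fix $a_0$ such that $1$ and the coordinates of $a_0$ are linearly independent over $\mathbb K$. Almost every point has this property. By Lindelöf's theorem, it suffices to prove the claim in a neighborhood of each such $a_0$.

*Step 1: ties are rare along any path.* Consider words with letters $(\sigma_n,g_n)$, where $g_n$ is either blank or a *mark* in $\mathcal G$. Call a finite word *realizable* if some path $w_{n+1}=L_{\sigma_n}w_n$ in $\mathbb R^J$ satisfies $g_n(w_n-a_0)=0$ at all marked dates.

We claim that an infinite word whose prefixes are all realizable has finitely many marks. Otherwise some mark $g$ occurs infinitely often. Choose $x$ with $d_g(x)\ne0$. Write $w_n=M_nw_0+c_n$, where $M_n$ and $c_n$ have entries in $\mathbb K$ and $\|M_n\|\le\delta^n$.

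Take a $\mathbb K$-linear map $\mathbb R\to\mathbb K$ that sends $a_0(x)$ to $1$, and sends $1$ and the other coordinates of $a_0$ to $0$. Applying it to the equations of a prefix shows that
$$d_{g_n}M_n\tilde w=d_{g_n}(x)\qquad\text{for all marked }n<N$$
has a solution $\tilde w$ for each $N$. The real solution sets are nested nonempty affine subspaces, so they have a common point. Since $M_n\to0$, this forces $d_g(x)=0$, a contradiction.

Fix $\alpha>0$. By the claim and König's lemma, there is $N_\alpha$ such that every realizable word of length $N_\alpha$ has a nonempty prefix whose fraction of marks is below $\alpha$. Blocks of a realizable word are realizable, so such prefixes can be removed repeatedly. The largest number $\mu(N)$ of marks in a realizable word of length $N$ is thus at most $\alpha N+N_\alpha$. Hence $\mu(N)/N\to0$.

*Step 2: there are few paths.* Choose $N$ so that $q=K^{J\mu(N)}$ satisfies $q\delta^N<1$. Call $(\sigma_0,\dots,\sigma_{N-1})$ *admissible at* $(w,a)$ if each $\sigma_n$ is best at $w_n-a$ along the path from $w_0=w$. Admissible sequences branch only at ties, and in at most $K^J$ ways. So at most $q$ sequences are admissible at any $(w,a_0)$.

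For each sequence, admissibility is a closed condition on $(w,a)$. Every sequence admissible at a point close enough to $(w,a_0)$ is therefore admissible at $(w,a_0)$. By compactness of $B$, there is $r>0$ with the following property. For any $S\subset B$ of diameter at most $r$, at most $q$ sequences are admissible at some $(w,a)$ with $w\in S$ and $\|a-a_0\|<r$.

*Step 3: covering.* Let $\Omega^*$ be the union of the $\Omega_a$ over $\|a-a_0\|<r$. Each point of $\Omega^*$ is the image of a point of $\Omega^*$ under an admissible sequence. Cover $B$ by $C$ subsets of diameter at most $r$. By Step 2 and induction, $\Omega^*$ is covered by $Cq^k$ subsets of $B$ of diameter at most $r\delta^{Nk}$, for every $k$.

Since $q\delta^N<1$, each set $g(\Omega^*)\subset\mathbb R$ is null. A tie requires $d_ga\in g(\Omega^*)$ for some $g$. As $d_g\ne0$, this confines $a$ to a null set. ∎

**Lemma 2.** *For almost every $u$ there is a path $\bar v_0=0$, $\bar v_{n+1}=L_{\pi_n}\bar v_n$, where $\pi_n$ uses only actions that are best at $\bar v_n$, with the following properties.*

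*(i) For large $n$, $\pi_n$ agrees with a periodic sequence of rules $\sigma_n$, of least period $m$. Moreover $\bar v_n-v_n^*\to0$, where $v_n^*$ is $m$-periodic, $v^*_{n+1}=L_{\sigma_n}v_n^*$, and $\sigma_n$ is the only best rule at $v_n^*$.*

*(ii) For all $(u',s)$ near $(u,0)$ with $s>0$, the solution $(v_n,p_n)$ of (1) approaches an $m$-periodic sequence. That sequence tends to $(v_n^*,\sigma_n)$ as $(u',s)\to(u,0)$.*

*Proof. Step 1: the limit at a fixed date.* We show by induction on $n$ that, outside finitely many hyperplanes, utility space splits into finitely many open cones on each of which
$$v_n=\bar v_n(u)+sk_n+O(e^{-c/s})\qquad(s\to0).$$
Here $k_n$ and $\pi_0,\dots,\pi_{n-1}$ depend only on the cone, so $\bar v_n$ is linear in $u$ there. The error bound holds locally uniformly in $u$, for some $c>0$.

The case $n=0$ is trivial. On a cone for date $n$, each difference $W_i(x;\bar v_n(u))-W_j(x;\bar v_n(u))$ is a linear form in $u$. Cut the cone along the kernels of those forms that are not identically zero. On each piece, the set of best actions in each state is constant.

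The other actions have exponentially small probabilities. The log odds of two best actions equal $\beta\delta(F_i(x)-F_j(x))k_n$ up to an exponentially small error. Thus $p_n$ is exponentially close to a constant $\pi_n$. Entropy is Hölder continuous, so (1) gives the expansion at $n+1$ with $k_{n+1}=H(\pi_n)+\delta F_{\pi_n}k_n$.

Choose $n_0$ with $\delta^{n_0}<\rho$. For $n\ge n_0$ and $i\ne j$, none of the forms vanishes identically. To see this, let $d=F_i(x)-F_j(x)$. If $d=0$, the form is $u_i(x)-u_j(x)$. If $d\neq0$, its value at $u=\hat\phi$ is
$$-\beta\delta\,d\,\big(\rho I+\delta^nF_{\pi_{n-1}}\cdots F_{\pi_0}\big)\phi,$$
and the matrix in parentheses is invertible. So, for $u$ outside countably many hyperplanes and all $n\ge n_0$, $\bar v_n$ has no tie and $\pi_n$ is a rule.

*Step 2: periodicity.* Take such a $u$ that also satisfies Lemma 1. Every limit point of $\bar v_n$ belongs to $\Omega(u)$, by a diagonal argument, and hence has no tie. So there is $\eta>0$ such that, for all $n\ge n_0$, the best action at $\bar v_n$ beats the others by at least $\eta$ in every state. On the ball $B_n$ of radius $\eta/4$ around $\bar v_n$, it still wins by at least $\eta/2$.

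The path is bounded, so two of its terms after $n_0$ lie within $\eta/4$ of each other. They use the same rule, their successors are closer still, and so on. The rules are therefore eventually periodic. If $m$ is their least eventual period, then $\|\bar v_{n+m}-\bar v_n\|$ decays geometrically. This proves (i).

*Step 3: adding shocks.* On $B_n$, for $u'$ near $u$, actions that are not best have probability at most $e^{-\eta/(4s)}$. By (1) and (2), the map $\Phi$ for $(u',s)$ tends to the map $L_{\pi_n}$ for $u$ in $C^1(B_n)$ as $(u',s)\to(u,0)$, uniformly in $n\ge n_0$. Also $v_{n_0}\to\bar v_{n_0}$, by Step 1.

Fix $0<\epsilon\le\eta/8$. For $(u',s)$ close enough to $(u,0)$, induction gives $\|v_n-\bar v_n\|\le\epsilon$ for all $n\ge n_0$, and $\Phi$ has Lipschitz constant at most $(1+\delta)/2$ on each $B_n$. For large $n$, both $v_n$ and $v_{n+m}$ lie in $B_n$. Hence $\|v_{n+m}-v_n\|$ decays geometrically. Since $\epsilon$ is arbitrary, (ii) follows. ∎

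## Appendix B. Proofs

For $z\in(0,1)$ let $G_i(z)=z(F_i-F_K)(I-zF_K)^{-1}$. Let $\Gamma(z)$ have an edge $x\to x'$ whenever $G_i(z)_{xx'}\ne0$ for some $i$.

**Lemma 3.** *We have $z\in\mathcal E$ if and only if $\Gamma(z)$ is acyclic. Moreover, the following are equivalent: there is no feedback; all the polynomials $\chi_\sigma$ coincide; $\Gamma$ is acyclic.*

*Proof.* Let $G_\sigma(z)$ take its row $x$ from $G_{\sigma(x)}(z)$. Then
$$\chi_\sigma(z)=\det(I-G_\sigma(z))\det(I-zF_K).$$
If $\Gamma(z)$ is acyclic, every $G_\sigma(z)$ is nilpotent, so $z\in\mathcal E$.

Otherwise take a shortest cycle. There are no other edges among its vertices. At each of its vertices let $\sigma$ choose an action that produces the outgoing edge, and let $\sigma$ choose $K$ elsewhere. Then $\det(I-G_\sigma(z))$ is one minus the product of the entries along the cycle. That product is nonzero, so $z\notin\mathcal E$.

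Next, a Schur complement at state $x$ gives
$$\chi_\sigma(z)=\det(I-zF_\sigma^{-x})\,(1-R_{\sigma,x}(z)).$$
Here $F^{-x}_\sigma$ omits row and column $x$, and $R_{\sigma,x}$ is the generating function of the first return time to $x$. The first factor is nonzero and does not depend on $\sigma(x)$. Any two rules are connected by changes at one state at a time. So there is no feedback exactly when all $\chi_\sigma$ coincide.

Finally, the entries of $G_i(z)$ are rational functions whose Taylor coefficients are the entries of $(F_i-F_K)F_K^k$. By the Cayley–Hamilton theorem, $\Gamma(z)\subset\Gamma$, with equality for all but finitely many $z$. The last equivalence now follows from the first assertion. ∎

### Proof of Theorem 1

**Part (a).** Put $y_i(x)=\delta(F_i(x)-F_K(x))v$. The CCPs in state $x$ depend on $v$ only through the vector $y(x)$. So (1) can be written
$$\Phi(v)(x)=\delta F_K(x)v+h_x(y(x))\tag{5}$$
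with $h_x$ smooth. Iterating from $v_0=0$ gives
$$y_{n,i}(x)=\sum_{k=0}^{n-1}\delta^{k+1}\sum_{x'}[(F_i-F_K)F_K^k]_{xx'}\,h_{x'}(y_{n-1-k}(x')).$$
Only successors of $x$ in $\Gamma$ contribute. The $y_n$ are bounded, and each $h_{x'}$ is Lipschitz on bounded sets.

Fix $\lambda\in(\delta,1)$. If $y_n(x')$ converges at rate $O(\lambda^n)$ for every successor $x'$ of $x$, then so does $y_n(x)$. By Lemma 3, $\Gamma$ is acyclic. Induction from the states without successors proves (a).

**Part (b).** By Lemma 3, some $\chi_\sigma-\chi_{\sigma'}$ is a nonzero polynomial. It has degree at most $J$ and vanishes at $0$ and $1$. Hence $|\mathcal E|\le J-2$.

Let $\delta\notin\mathcal E$. Choose rules $\sigma,\sigma'$ that differ only at one state $x$ and have $\chi_\sigma(\delta)\ne\chi_{\sigma'}(\delta)$. Write $F_{\sigma'}=F_\sigma+e_xd$ with a row vector $d\ne0$, and put
$$\kappa=\delta d(I-\delta F_\sigma)^{-1}e_x .$$
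Both determinants are positive, and their ratio $\chi_{\sigma'}(\delta)/\chi_\sigma(\delta)$ is $1-\kappa$. So $\kappa<1$ and $\kappa\ne0$.

Given $\tau\in\mathbb R$, choose $b\in\mathbb R^J$ with
$$\delta d(I-\delta F_\sigma)^{-1}b=\tau-\tfrac12(1-\beta)\kappa\tau .$$
Define $u^0$ by $u^0_\sigma=b$ and $u^0_{\sigma'}=b-\beta\tau e_x$, and give every other state–action pair the utility $-M$. Here $M=2+3R/(1-\delta)$ and $R=1+\max(\|u^0_\sigma\|,\|u^0_{\sigma'}\|)$. If $\|u-u^0\|<1$ and $\|v\|\le R/(1-\delta)$, no penalized action is best at $v$.

Under $u^0$, the advantage of $\sigma'(x)$ over $\sigma(x)$ at $v$ is $\beta(\delta dv-\tau)$. Let $v^\sigma$ and $v^{\sigma'}$ be the fixed points of $L_\sigma$ and $L_{\sigma'}$. The second satisfies
$$v^{\sigma'}=b+\delta F_\sigma v^{\sigma'}+e_x(\delta dv^{\sigma'}-\beta\tau),$$
so $\delta dv^{\sigma'}=\delta dv^\sigma+\kappa(\delta dv^{\sigma'}-\beta\tau)$. Therefore
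$$\delta dv^\sigma-\tau=-\frac{(1-\beta)\kappa\tau}{2},\qquad \delta dv^{\sigma'}-\tau=\frac{(1-\beta)\kappa\tau}{2(1-\kappa)}.\tag{6}$$

Take $\tau=-\kappa$. By (6), neither rule is best at its own fixed point, and this remains true for all $u$ near $u^0$. Take any such $u$ to which Lemma 2 applies. By induction, $\|\bar v_n\|\le R/(1-\delta)$ and no penalized action is ever used. The limiting cycle thus uses only $\sigma$ and $\sigma'$.

If $m=1$, Lemma 2(i) would make one of these rules best at its own fixed point. So $m\ge2$, and both rules occur. By Lemma 2(ii), the required inequalities hold with $i=\sigma(x)$ for some small $s$ and all $u'$ in a neighborhood of $u$. The functions $u'/s$ form the required open set at unit scale.

**Part (c).** Suppose that $z\in\mathcal E$. The acyclic graph $\Gamma(z)$ has a vertex $x$ with no incoming edge. Then $w=(I-zF_K)^{-1}e_x$ satisfies $(F_i-F_K)w=0$ for all $i$. Under the rank condition, $w$ must be a multiple of $\mathbf 1$. So $e_x=(I-zF_K)w$ is one too, which is impossible for $J\ge2$. Hence $\mathcal E$ is empty, and Lemma 3 gives feedback.

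**Part (d).** By (5), the fixed points of $\Phi$ are the vectors $(I-\delta F_K)^{-1}\xi$ for which
$$\xi(x)=h_x\big((G_i(\delta)\xi)(x),\ i=1,\dots,K\big)\qquad\text{for all }x.$$
If $\delta\in\mathcal E$, then $\Gamma(\delta)$ is acyclic, and these equations determine $\xi$ one coordinate at a time.

If $\delta\notin\mathcal E$, use the construction in part (b) with $\tau=\kappa$. By (6), each of $\sigma$ and $\sigma'$ is the only best rule at its own fixed point. As in Step 3 of the proof of Lemma 2, for small $s$ the map $\Phi$ is a contraction of each of two disjoint closed balls around these points into itself. It therefore has at least two fixed points. Rescaling to $s=1$ completes the proof. ∎

### Proof of Theorem 2

**Part (a).** Let $v^\infty$ be a limit point of $v_n$, so that $\lim p_n=P(v^\infty)$. Put $v'=\beta\delta v^\infty/\delta'$ and
$$u_i'(x)=u_i(x)+v'(x)-s\log\sum_j e^{(u_j(x)+\delta'F_j(x)v')/s}.$$
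Then $v'$ is the fixed point of the Bellman operator of the exponential discounter $(u',\delta')$. That operator is a contraction, so her CCPs converge to their values at $v'$. These equal $P(v^\infty)$.

**Part (b).** Lemma 2 gives $m$ and the convergence to a cycle. For small $s$ the least period is $m$, because the cycle is close to $(\sigma_n)$. Assumption 2 includes the rank condition. So Theorem 1(c) and the proof of Theorem 1(b) show that $m\ge2$ for almost every $u$ in a nonempty open set. It remains to prove identification.

Fix a sequence of rules $(\sigma_n)$ of least period $m\ge2$. For any $u$, let $v_n^*(u)$ be the unique periodic solution of $v^*_{n+1}=L_{\sigma_n}v^*_n$. Define two linear maps of $u$:
$$Xu=\big([v^*_{n+1}-v^*_1]\big)_{n=0}^{m-1},\qquad Yu=\big([u_{\sigma_n}-u_{\sigma_0}]\big)_{n=0}^{m-1}.$$

*Claim: if $X\ne0$, then $Xu$ and $Yu$ are linearly independent for almost every $u$.*

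Dependence is a polynomial condition, so suppose that it holds for every $u$. We have $v_n^*(\hat\phi)=\phi$, and hence $X\hat\phi=0$. The components of $Y\hat\phi$ are $-\delta[(F_{\sigma_n}-F_{\sigma_0})\phi]$. By Assumption 3(b) we can choose $\phi$ with $Y\hat\phi\ne0$.

If $Xu\ne0$, both $Yu$ and $Y(u+\hat\phi)$ are multiples of $Xu$. Thus $Xu$ and $Yu$ lie on the line spanned by $Y\hat\phi$. Such $u$ are dense, so this line contains the ranges of both $X$ and $Y$.

Let $x$ be a state at which $\sigma_n(x)$ varies with $n$. Applying $Y$ to the indicator of the pair $(x,\sigma_0(x))$ gives a nonzero vector whose components are all multiples of $[e_x]$. Every vector on the line therefore has components of this form. Since $J\ge3$, $[e_x]$ and $[e_{x'}]$ are linearly independent for $x'\ne x$. So $x$ is the only state at which the action varies.

Now take $u$ with $Xu\ne0$. All differences $v_n^*-v_k^*$ are constant outside $x$, and one of them equals $\alpha e_x+\alpha'\mathbf 1$ with $\alpha\ne0$. For this pair of dates and every $x'\ne x$,
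$$v^*_{n+1}(x')-v^*_{k+1}(x')=\delta\alpha f(x\mid x',\sigma_0(x'))+\delta\alpha'.$$
The left side does not depend on $x'$. This contradicts Assumption 3(a) and proves the claim.

There are countably many periodic sequences of rules, so we may discard all the resulting null sets. Take a remaining $u$ whose cycle in Lemma 2 has $m\ge2$. Its unique best rule varies along the cycle, so $[v_n^*]$ varies and $Xu\ne0$. By the claim, $Xu$ and $Yu$ are linearly independent.

A remote window of length at least $m+1$ gives (4) at all $m$ phases of the cycle. Subtract the equation for phase $0$ to remove $u_K$. This leaves a linear system in $1/(\beta\delta)$ and $-(1-\beta)/\beta$, with a known right side and the two known columns
$$\big([z_{n+1}-z_1]\big)_n,\qquad\big([F_{p_n}z_n-F_{p_0}z_0]\big)_n .$$
By Lemma 2(ii), these columns tend to $\beta\delta Xu$ and $\beta(Xu-Yu)$ as $s\to0$. They are therefore linearly independent for small $s$.

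Any other parameter value with the same known utility differences and the same remote window solves the same system. It thus has the same $\beta$ and $\delta$. Equation (4) then determines $[u_K]$, and (3) determines all within-state utility differences. Hence $u$ is identified up to an additive constant. ∎
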